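\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Domain Characterization for Anonymity and Almost Weak Pareto}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y\subset\R$ be a non-empty set of one-period utilities.
Dubey and Laguzzi proved that $Y^{\N}$ carries an anonymous and almost weakly Paretian social welfare function exactly when no subset of $Y$ is ordered like the integers, and that the function can then be chosen monotone, stationary, and invariant under all permutations.
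We give a short, self-contained proof of both directions.
For existence, we write down the decimal expansion of one function that works on every such domain.
No decomposition of $Y$ and no representation theorem is needed.
On the remaining domains, one lemma gives both the non-existence of such a function and the known fact that every social welfare order satisfying the two axioms yields a non-Ramsey set.

\noindent\emph{Keywords:} \texttt{Almost weak Pareto,} \texttt{Anonymity,} \texttt{Decimal expansion,} \texttt{Stationarity.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D60,} \texttt{D70,} \texttt{D90.}
\end{abstract}

\section{Introduction}

A numerical ranking of infinite utility streams cannot always treat generations equally and also respond to gains in their utility.
Equal treatment is usually expressed by anonymity (AN, henceforth), and responsiveness by a Pareto axiom.
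Whether a social welfare function (SWF, henceforth) can satisfy both depends on the Pareto axiom chosen and on the set $Y\subset\R$ of utilities available to a generation.

Under strong Pareto, two utility levels already rule out an anonymous SWF \citep{basu2003}.
Under weak Pareto (WP, henceforth), \citet{dubeymitra2011} found that the only obstruction is a subset of $Y$ ordered like $\Z$.
\citet{dlr2021} asked about the intermediate axiom of almost weak Pareto (AWP, henceforth), under which welfare must rise when no generation loses and all but finitely many gain.
\citet{dl2026} answered that the obstruction is the same as for WP.
In its absence, they obtained a SWF that is also monotone, strongly anonymous, and stationary.

This paper gives a simpler proof of their theorem, with all of these properties (see Theorem \ref{T1}).
The shortest route to existence in \citet{dl2026} is the proof of their Lemma 9.
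It splits $Y$ into a well ordered and a reverse well ordered part by a theorem of Steckel, and shows that $Y$ is countable.
It then orders lexicographically the lower and upper counts of a stream at the points of $Y$, represents this order by means of a countable order-separating family, and checks AWP according to the parts of $Y$ that the two streams visit.
The converse is quoted from \citet{dubeymitra2011}.

Our method rests on two observations.
First, the lower and upper counts at a rational threshold fit into one finite string of digits, and writing these strings one after another gives the decimal expansion of the required SWF.
This takes the place of the representation argument.
Second, under the domain restriction, an improvement of the kind covered by AWP raises the infimum or the supremum of a tail of the stream, and a rational threshold detects the rise.
This makes the structural analysis of $Y$ unnecessary.
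In particular, our formula does not depend on $Y$.

Several ingredients come from earlier work.
The use of both lower and upper counts is due to \citet{dl2026}.
Counts at rational thresholds are used by \citet{dlr2026}, who take lower counts on $Y=[0,1]$ and represent their lexicographic order by nested intervals; their SWF addresses a different efficiency axiom (see Remark \ref{R1}).
Stationarity holds here for the same reason as in those two papers, and writing counts in unary is a standard coding device.
The fact about infima and suprema is in substance \citet[Proposition 1]{dubeymitra2011}.

The negative results are due to \citet{dubeymitra2011} and, for social welfare orders, to \citet{dubey2011}.
We prove them in full, and our contribution there is only to derive both from one short lemma.
The streams and the exchange of coordinates in that lemma belong to this line of work and can be found in \citet[Section 2.2]{dl2020}.
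The two deductions follow the disjoint-interval method of \citet{basu2003} and the alternating-block method of \citet{lauwers2010}.

Section \ref{sec:2} fixes notation and states the axioms.
Section \ref{sec:3} contains all the proofs, none of which relies on a cited result.
Section \ref{sec:4} compares the argument with the original one.

\section{Preliminaries and definitions}
\label{sec:2}

Let $\N=\{1,2,\cdots\}$, and fix an explicit enumeration $q_1,q_2,\cdots$ of all the rational numbers.
Given a non-empty $Y\subset\R$, the set of utility streams is $X=Y^{\N}$.
The inequality $x\ge y$ is understood coordinatewise, and $x'=(x_2,x_3,\cdots)$.
For a permutation $\pi$ of $\N$, put $x_\pi=(x_{\pi(1)},x_{\pi(2)},\cdots)$; we call $\pi$ finite if it moves finitely many points.

A SWF is any function $W:X\to\R$.
A social welfare order (SWO) is a complete and transitive relation $\succcurlyeq$ on $X$, with strict part $\succ$ and indifference $\sim$.
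Every SWF induces a SWO, in which $x\succcurlyeq y$ means $W(x)\ge W(y)$.

\subsection{Domain Types}

\begin{definition}
The domain $Y$ is \emph{admissible} if none of its subsets, with the usual order of $\R$, is order-isomorphic to $\Z$.
\end{definition}

\subsection{Equity and Efficiency Axioms}

We state the axioms for a SWO, with $x,y$ ranging over $X$.
A SWF satisfies an axiom when the SWO it induces does.

\begin{definition}[Anonymity]
AN requires $x_\pi\sim x$ for all finite permutations $\pi$.
\emph{Strong anonymity} requires this for all permutations.
\end{definition}

\begin{definition}[Pareto axioms]
WP requires $x\succ y$ whenever $x_t>y_t$ for all $t$.
AWP requires $x\succ y$ whenever $x\ge y$ and $x_t>y_t$ for all but finitely many $t$.
Thus AWP implies WP.
\end{definition}

\begin{definition}[Monotonicity]
If $x\ge y$, then $x\succcurlyeq y$.
\end{definition}

\begin{definition}[Stationarity]
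If $x_1=y_1$, then $x\succcurlyeq y$ is equivalent to $x'\succcurlyeq y'$.
\end{definition}

\section{SWF satisfying Anonymity and Almost Weak Pareto}
\label{sec:3}

We treat admissible domains first and the other domains second, which completes the characterization.
The last subsection turns to social welfare orders.

\subsection{SWF for admissible $Y$}

To each set $S\subset\N$ assign a \emph{word}, that is, a finite string of digits:
\begin{equation*}
w(S)=
\begin{cases}
1^n0, & \text{if } |S|=n<\infty,\\
3^n4, & \text{if } |\N\setminus S|=n<\infty,\\
2, & \text{if $S$ and $\N\setminus S$ are both infinite.}
\end{cases}
\end{equation*}
Here $d^n$ stands for the digit $d$ written $n\ge0$ times.
No word is an initial segment of another, so any two can be compared at the first digit where they differ.
The resulting order is
\begin{equation}
\label{E1}
0<10<110<\cdots<2<\cdots<334<34<4.
\end{equation}
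If $T\subsetneq S$, one reads off from \eqref{E1} that
\begin{equation}
\label{E2}
w(T)<w(S)\ \text{ if $T$ is finite or $S$ is cofinite,}\qquad w(T)=w(S)=2\ \text{ otherwise.}
\end{equation}

For $x\in\R^{\N}$, let $S_k(x)=\{t\in\N:x_t>q_k\}$ and $w_k(x)=w(S_k(x))$.
Our SWF is the number whose decimal expansion consists of these words in succession:
\begin{equation}
\label{E3}
W^*(x)=0.\,w_1(x)\,w_2(x)\,w_3(x)\cdots.
\end{equation}
For example, if the enumeration starts with $0,1,\frac12$ and $x=(0,0,2,1,\frac12,1,\frac12,\cdots)$, then $W^*(x)=0.\,334\;10\;2\cdots$.

Streams with the same words have the same value.
Otherwise, let $k$ be the least index with $w_k(x)\ne w_k(y)$.
These two words start at the same decimal place, so their first differing digit is the first differing digit of the two expansions.
As the digit $9$ never occurs,
\begin{equation}
\label{E4}
W^*(x)>W^*(y)\ \text{ if } w_k(x)>w_k(y),\qquad W^*(x)<W^*(y)\ \text{ if } w_k(x)<w_k(y).
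\end{equation}

Admissibility enters only through the next lemma, in which infima and suprema are taken in $[-\infty,\infty]$.

\begin{lemma}
\label{L1}
Let $Y$ be admissible, and let $u,v\in Y^{\N}$ satisfy $u_t>v_t$ for all $t$.
Then $\inf u>\inf v$ or $\sup u>\sup v$.
\end{lemma}

\begin{proof}
If not, then with $c=(u_1+v_1)/2$ we have
\begin{equation*}
\inf u=\inf v<c<\sup u=\sup v.
\end{equation*}
The infimum of $u$ is not attained, since $u_t>v_t\ge\inf u$.
Hence $u$ has a strictly decreasing subsequence below $c$.
The supremum of $v$ is not attained, since $v_t<u_t\le\sup v$.
Hence $v$ has a strictly increasing subsequence above $c$.
The terms of these two subsequences form a subset of $Y$ ordered like $\Z$, a contradiction.
\end{proof}

\begin{proposition}
\label{P1}
The function $W^*$ is strongly anonymous, stationary, and monotone on $\R^{\N}$.
Its restriction to $Y^{\N}$ satisfies AWP for every admissible $Y$.
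\end{proposition}

\begin{proof}
We take the four properties in turn.
\begin{itemize}
\item \textbf{Strong anonymity.}
Permuting $x$ changes neither the cardinality of $S_k(x)$ nor that of its complement, so it changes no word.

\item \textbf{Stationarity.}
Let $x_1=y_1=a$.
Then $w_k(x)=f_k(w_k(x'))$ and $w_k(y)=f_k(w_k(y'))$, where $f_k$ is the following map on words.
If $a>q_k$, it sends each $1^n0$ to $1^{n+1}0$ and fixes the other words.
If $a\le q_k$, it sends each $3^n4$ to $3^{n+1}4$ and fixes the other words.
Both maps are strictly increasing for \eqref{E1}.
So for every $k$, the words $w_k(x),w_k(y)$ compare exactly as $w_k(x'),w_k(y')$ do, and stationarity follows from \eqref{E4}.

\item \textbf{Monotonicity.}
If $x\ge y$, then $S_k(y)\subseteq S_k(x)$ for every $k$.
By \eqref{E2}, $w_k(x)\ge w_k(y)$ for every $k$.
By \eqref{E4}, $W^*(x)\ge W^*(y)$, with strict inequality if $w_k(x)>w_k(y)$ for some $k$.

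\item \textbf{Almost Weak Pareto.}
Let $x,y\in Y^{\N}$, with $x\ge y$ and $x_t>y_t$ for all $t>N$.
Lemma \ref{L1}, applied to the tails after $N$, gives a rational $q_k$ with
\begin{equation*}
\inf_{t>N}y_t<q_k<\inf_{t>N}x_t
\qquad\text{or}\qquad
\sup_{t>N}y_t<q_k<\sup_{t>N}x_t.
\end{equation*}
In the first case $S_k(x)$ contains every $t>N$, and $S_k(y)$ does not.
In the second case $S_k(y)$ contains no $t>N$, and $S_k(x)$ contains at least one.
Either way, \eqref{E2} gives $w_k(x)>w_k(y)$.
By the preceding item, $W^*(x)>W^*(y)$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
\label{R1}
Lower counts alone would not suffice.
On the admissible domain $\{1/n:n\in\N\}$, the streams $x_t=1/t$ and $y_t=1/(t+1)$ both have infinitely many terms below each positive threshold.
The SWF of \citet{dlr2026} is therefore indifferent between them, although $x_t>y_t$ for all $t$.
\end{remark}

\subsection{No SWF for inadmissible $Y$}

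In what follows, $[a,b]$ and $[a,b)$ denote intervals of integers, and $\mathbf 1=(1,1,\cdots)$.
For $E\subset\N$, let $z(E)\in\Z^{\N}$ be the stream that takes the successive values $1,2,\cdots$ on $E$ and $-1,-2,\cdots$ off $E$.
Explicitly,
\begin{equation}
\label{E5}
z(E)_t=
\begin{cases}
|E\cap[1,t]|, & t\in E,\\
|E\cap[1,t]|-t, & t\notin E.
\end{cases}
\end{equation}
Write $E\sqsubset F$ if $E\setminus F$ is finite and $F\setminus E$ is infinite.

\begin{lemma}
\label{L2}
Let $\succcurlyeq$ be a SWO on $\Z^{\N}$ satisfying AN and WP.
If $E\sqsubset F$, then
\begin{equation*}
z(F)\succ z(E)+\mathbf 1\succ z(E).
\end{equation*}
\end{lemma}

\begin{proof}
The second comparison is an instance of WP.
For the first, put $u=z(F)$ and $v=z(E)+\mathbf 1$.
For $t$ outside the finite set $E\setminus F$, formula \eqref{E5} gives
\begin{equation*}
u_t-v_t\ge|F\cap[1,t]|-|E\cap[1,t]|-1.
\end{equation*}
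The right side tends to infinity, so there is $N$ with $u_t>v_t$ for all $t>N$.
Along the infinite set $F\setminus E$ we have $u_t\to+\infty$ and $v_t\to-\infty$.
Hence there are distinct $s_1,\cdots,s_N>N$ such that
\begin{equation*}
u_i>v_{s_i}\quad\text{and}\quad u_{s_i}>v_i\qquad(i=1,\cdots,N).
\end{equation*}
Let $\pi$ exchange $i$ with $s_i$ for each $i\le N$ and fix all other points.
Then $u$ exceeds $v_\pi$ in every coordinate, so $u\succ v_\pi\sim v$.
\end{proof}

We can now prove the characterization, which combines Lemma 9 and Corollary 1 of \citet{dl2026}.

\begin{theorem}
\label{T1}
For a non-empty $Y\subset\R$ and $X=Y^{\N}$, the following are equivalent.
\begin{enumerate}
\item[(a)] No subset of $Y$ is order-isomorphic to $\Z$.
\item[(b)] Some SWF on $X$ satisfies strong anonymity, AWP, monotonicity, and stationarity.
\item[(c)] Some SWF on $X$ satisfies AN and AWP.
\item[(d)] Some SWF on $X$ satisfies AN and WP.
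\end{enumerate}
When they hold, the restriction of $W^*$ to $X$ has all the properties in (b).
\end{theorem}

\begin{proof}
Proposition \ref{P1} gives (a)$\Rightarrow$(b) and the final assertion, and (b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate.

Suppose that (d) holds and (a) fails.
Restricting the SWF to streams with values in a copy of $\Z$, and relabelling those values in order, gives a SWF $W$ on $\Z^{\N}$ satisfying AN and WP.
For $r\in\R$, let $E_r=\{k\in\N:q_k<r\}$.
If $r<s$, then $E_r\sqsubset E_s$, so by Lemma \ref{L2},
\begin{equation*}
W(z(E_r))<W(z(E_r)+\mathbf 1)<W(z(E_s)).
\end{equation*}
The real open intervals $\bigl(W(z(E_r)),\,W(z(E_r)+\mathbf 1)\bigr)$, $r\in\R$, are thus non-empty and pairwise disjoint.
There are uncountably many of them and each contains a rational, which is impossible.
\end{proof}

\subsection{SWO for inadmissible $Y$}

Lemma \ref{L2} also yields the companion result on social welfare orders.
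A family $\Gamma$ of infinite subsets of $\N$ is a \emph{non-Ramsey set} if every infinite $T\subset\N$ has an infinite subset in $\Gamma$ and an infinite subset not in $\Gamma$.

\begin{theorem}
\label{T2}
Let $Y\subset\R$ be non-empty.
If some SWF on $X=Y^{\N}$ satisfies AN and AWP, then the explicit formula \eqref{E3} induces a SWO on $X$ satisfying them.
If no SWF does, then from any SWO on $X$ satisfying AN and AWP one can define a non-Ramsey set.
\end{theorem}

\begin{proof}
The first statement is contained in Theorem \ref{T1}.
In the second, $Y$ contains a copy of $\Z$ by the same theorem.
Restricting and relabelling as before, we obtain a SWO $\succcurlyeq$ on $\Z^{\N}$ satisfying AN and WP.
For an infinite set $A=\{a_1<a_2<\cdots\}\subset\N$, put
\begin{equation*}
o(A)=[a_1,a_2)\cup[a_3,a_4)\cup\cdots,\qquad e(A)=[a_2,a_3)\cup[a_4,a_5)\cup\cdots.
\end{equation*}
We show that $\Gamma=\{A:z(o(A))\succ z(e(A))\}$ is non-Ramsey.

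Take an infinite $T=\{t_1<t_2<\cdots\}$, and let $B_i=[t_i,t_{i+1})$.
By completeness, we may call the sets $o(T)$ and $e(T)$, in some order, $G$ and $H$ so that $z(G)\succcurlyeq z(H)$.
Then $H=B_p\cup B_{p+2}\cup\cdots$ with $p\in\{1,2\}$.
Let
\begin{equation*}
A=\{t_{p+4j},\,t_{p+4j+1}:j\ge0\}\subset T.
\end{equation*}
The set $o(A)=B_p\cup B_{p+4}\cup\cdots$ consists of every second block of $H$, so $o(A)\sqsubset H$.
The set $e(A)$ consists of all the other blocks $B_i$ with $i>p$, so $G\sqsubset e(A)$.
By Lemma \ref{L2},
\begin{equation*}
z(e(A))\succ z(G)\succcurlyeq z(H)\succ z(o(A)),
\end{equation*}
and hence $A\notin\Gamma$.
For $C=A\setminus\{t_p\}$ we have $o(C)=e(A)$ and $e(C)=o(A)\setminus B_p\sqsubset H$.
The same chain then gives $z(o(C))\succ z(e(C))$, so $C\in\Gamma$.
\end{proof}

\begin{remark}
None of the proofs uses the axiom of choice: wherever infinitely many selections are made, one may take the least suitable index.
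Following \citet{dubey2011}, \citet{dl2026} call a SWO non-constructive when its existence entails that of a non-Ramsey set, as opposed to one that has an explicit description.
In that terminology, Theorem \ref{T2} is their Theorem 2: AN and AWP admit no SWF precisely when all SWOs satisfying them are non-constructive.
\end{remark}

\section{Conclusion}
\label{sec:4}

The function $W^*$ is monotone, strongly anonymous, and stationary on all real streams.
It satisfies AWP on every domain $Y^{\N}$ on which any anonymous SWF does.
Verifying this takes the ordered list of words \eqref{E1} and two elementary lemmas, one for each direction of the characterization.
Table \ref{tab1} sets the steps beside those of the original proof.

\begin{table}[!ht]
\centering
\caption{Steps in the two proofs}
\label{tab1}
\smallskip
{\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{dl2026} & This paper\\
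\midrule
Decomposition of $Y$ & Steckel's theorem & Not needed\\
Countability of $Y$ & Rationals in the gaps of $Y$ & Not needed\\
Real-valued representation & Order-separating family & Decimal expansion \eqref{E3}\\
AWP & Cases on the two parts of $Y$ & Lemma \ref{L1}\\
Non-existence of a SWF & Quoted from \citet{dubeymitra2011} & Proved from Lemma \ref{L2}\\
Non-Ramsey set & Quoted from \citet{dubey2011} & Proved from Lemma \ref{L2}\\
\bottomrule
\end{tabular}}
\end{table}

\begin{thebibliography}{9}

\bibitem[Basu and Mitra(2003)]{basu2003}
K.~Basu and T.~Mitra.
Aggregating infinite utility streams with intergenerational equity: The impossibility of being Paretian.
\emph{Econometrica}, 71(5):1557--1563, 2003.

\bibitem[Dubey(2011)]{dubey2011}
R.~S. Dubey.
Fleurbaey--Michel conjecture on equitable weak Paretian social welfare order.
\emph{Journal of Mathematical Economics}, 47(4--5):434--439, 2011.

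\bibitem[Dubey and Laguzzi(2020)]{dl2020}
R.~S. Dubey and G.~Laguzzi.
Paretian social welfare relations and Baire property.
arXiv:2004.12505, 2020.

\bibitem[Dubey and Laguzzi(2026)]{dl2026}
R.~S. Dubey and G.~Laguzzi.
A social welfare function satisfying anonymity and almost weak Pareto.
arXiv:2610.05253, 2026.

\bibitem[Dubey et~al.(2021)]{dlr2021}
R.~S. Dubey, G.~Laguzzi, and F.~Ruscitti.
On social welfare orders satisfying anonymity and asymptotic density-one Pareto.
\emph{Mathematical Social Sciences}, 2021. arXiv:2008.05879.

\bibitem[Dubey et~al.(2026)]{dlr2026}
R.~S. Dubey, G.~Laguzzi, and F.~Ruscitti.
The existence of anonymous, stationary, monotone social welfare functions satisfying restricted dominance: An answer to an open question in intergenerational equity.
arXiv:2610.38824, 2026.

\bibitem[Dubey and Mitra(2011)]{dubeymitra2011}
R.~S. Dubey and T.~Mitra.
On equitable social welfare functions satisfying the weak Pareto axiom: A complete characterization.
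\emph{International Journal of Economic Theory}, 7(3):231--250, 2011.

\bibitem[Lauwers(2010)]{lauwers2010}
L.~Lauwers.
Ordering infinite utility streams comes at the cost of a non-Ramsey set.
\emph{Journal of Mathematical Economics}, 46(1):32--37, 2010.

\end{thebibliography}

\end{document}
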